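# A Differentially Private k-Anonymity Server for All Window Sizes at Once

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note shows that a differentially private k-anonymity server does not have to choose its window size. The server of Epasto et al. [1] reports, at each of $T$ steps, whether at least $k$ distinct users joined an interest group in the last $w$ steps. It restarts AboveThreshold every $w$ steps, so $w$ is built in, and running it for another window size spends more privacy budget. We ask what it costs to answer for all $w$ together.

Earlier work suggests a real cost. Ghazi et al. [2] showed that privately counting distinct users is a one-dimensional range counting problem for one window size, and a two-dimensional one for all sizes. Thresholding their counts gives the best earlier bound we know for our question, a worst-case error of $O(\varepsilon^{-1}\log^2T\sqrt{\log(1/\delta)\log(T/\delta)})$. Bolot et al. [3] handle all window sizes for ordinary sums, where a window is a difference of two prefixes. The sliding window algorithms of [4] allow multiplicative error.

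We show that the threshold question avoids the second dimension.

- **All window sizes cost the same as one.** A single $(\varepsilon,\delta)$-DP algorithm has, with probability 1 and for every $w$, error
$$O\Big(\frac1\varepsilon\Big(\log\frac w\delta+\log^2\big(2+\min\{w,\varepsilon k\}\big)\Big)\Big)$$
at window size $w$, independently of $T$ (Theorem 3.1). For $\varepsilon\le1/2$ and $\delta\le10^{-3}k^{-2}$, a server built for just one $w$ can do better only by a constant factor (Theorem 6.1).
- **Thresholding removes a dimension in general.** A level set of a $d$-dimensional dominance count can be released with the noise of $(d-1)$-dimensional range counting (Theorem 5.2). For fixed $\varepsilon$ and small fixed $\delta$ the error is $O(\log^{d-1/2}T)$, while the counts themselves need $\Omega(\log^dT)$. The server is the case $d=2$.
- **Additional thresholds do have a cost.** All windows with $m$ thresholds reduce to range counting on a $T\times m$ grid. For well-separated thresholds there is a reduction back, from a polynomially smaller grid (Theorem 6.2).

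The main idea is that a search along the boundary of a monotone set can avoid ever testing two points of which one strictly dominates the other. On the points it does test, the effect of a join is a function of lower dimension.

The subroutines adapt known tools: tree noise on doubling blocks [5, 6], private partitioning of a stream [7], the closed form of AboveThreshold with Gumbel noise [8], and exponential reweighting [9]. Tree noise across several thresholds appears, for one-dimensional quantiles, in [10]. Our lower bounds rest on [11, 12] and on standard arguments from [14, 15].

Section 2 fixes the model. Section 3 gives the main algorithm, and Section 4 analyzes its subroutine. Section 5 treats several thresholds and higher dimensions. Section 6 contains the lower bounds.

## 2 Preliminaries

The steps are $[T]=\{1,\dots,T\}$, with $T\ge2$. Our algorithms take $0<\varepsilon\le1$ and $0<\delta\le1/2$. We write $z_+=\max\{z,0\}$. A *box* is a product of integer intervals.

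### 2.1 Input datasets

A dataset is a finite set of events $Join(u,t)$. Let $S[i,j]$ be the number of distinct users with a join in steps $i,\dots,j$. It is $0$ if $i>j$, and equals $S[1,j]$ if $i<1$.

**Definition 2.1 (Neighboring Datasets).** *Two datasets are neighbors if one is obtained from the other by adding a single join.*

**Observation 2.2.** *Let $S'$ result from adding $Join(u,s)$. Let $s_-$ be the last join of $u$ before $s$ (or $0$), and $s_+$ the first after $s$ (or $T+1$). For $i,j\in[T]$,*
$$S'[i,j]-S[i,j]=\mathbf 1\{s_-<i\le s\}\cdot\mathbf 1\{s\le j<s_+\}.$$
*In particular, the difference is the indicator of a box.*

### 2.2 Algorithm Output

Fix an integer $k\ge1$. At step $t$, knowing the joins so far, a server outputs a boolean $o_{t,w}$ for each $w\le t$. For $w>t$ we put $o_{t,w}=o_{t,t}$. The server has **error $A$ at size $w$** if, with probability 1, on every dataset and at every step,
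$$o_{t,w}=true\ \Rightarrow\ S[t-w+1,t]\ge k-A,\qquad o_{t,w}=false\ \Rightarrow\ S[t-w+1,t]\le k+A.$$
This is the guarantee stated in [1, Theorem 4.2]. The algorithm there meets it up to the first $true$ of each period, and then repeats that answer even if the users expire. We require it at every step.

### 2.3 Differential Privacy

**Definition 2.3 (Differential Privacy).** *Random variables $X,X'$ are $(\varepsilon,\delta)$-close if $\Pr[X\in\mathcal O]\le e^\varepsilon\Pr[X'\in\mathcal O]+\delta$ for all events $\mathcal O$, and likewise with $X,X'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if its complete outputs on neighbors are $(\varepsilon,\delta)$-close.*

We use group privacy in the following form: the ends of a chain of $r$ such pairs are $(r\varepsilon,re^{r\varepsilon}\delta)$-close.

## 3 All Windows with Adaptive Restart Algorithm

For a sufficiently large absolute constant $C$, let
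$$A_w=\frac C\varepsilon\Big(\ln\frac{2w}\delta+\ln^2\big(2+\min\{w,\varepsilon k\}\big)\Big).$$
The algorithm keeps a pointer $i$ and declares every window starting before $i$ to be k-anonymous. It moves the pointer using estimates $E_p[i,t]$ of $S[i,t]$. These come from a subroutine (Section 4) that serves windows containing a *pivot* step $p$. The subroutine is restarted when the pointer passes the pivot.

```
Algorithm 1: AllWindowsWithAdaptiveRestart
  Input: number of steps T, counts S, threshold k, parameters ε, δ
  Output: booleans o_{t,w} for 1 ≤ w ≤ t ≤ T

  i ← 1;  p ← 0
  for t = 1 to T do
      while i ≤ t do
          if i > p then
              p ← t; start a fresh PivotCount instance E_p with η = ε/30
          ℓ ← t − i + 1                                // test (i,t)
          if S[i,t] ≥ k then pass ← true               // guard
          else if S[i,t] < k − A_ℓ then pass ← false   // guard
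          else pass ← (E_p[i,t] ≥ k − A_ℓ/2)
          if pass then i ← i + 1 else leave the while loop
      Output o_{t,w} = (t − w + 1 < i) for all w ≤ t
```

**Theorem 3.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. With probability 1, for all $t$ and $w$,*
$$o_{t,w}=true\ \Rightarrow\ S[t-w+1,t]\ge k-A_w,\qquad o_{t,w}=false\ \Rightarrow\ S[t-w+1,t]<k.$$
*In particular, it has error $\min\{k,A_w\}$ at every size $w$.*

*Proof.* **Accuracy.** Since $A_w$ is nondecreasing, we may assume $w\le t$. Let $j=t-w+1$, and let $i$ be the pointer after step $t$. If $j<i$, a test $(j,t')$ with $t'\le t$ passed, so $S[j,t]\ge S[j,t']\ge k-A_w$. If $j\ge i$, the test $(i,t)$ failed, so $S[j,t]\le S[i,t]<k$.

**Privacy.** Fix neighbors that differ in a join at step $s$. Let $H$ be Algorithm 1 with the two guards skipped at every test with $i\le s\le t$. The remaining guards act identically on the two datasets.

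We first show that the outputs of $H$ are $(\varepsilon,0)$-close. An output determines all tests, their results, and the pivots $p_1<\dots<p_R$. Its probability is therefore a product with one factor per instance. That factor is the probability that the estimates for a fixed list of windows lie in a fixed set, and the list and the set are the same for both datasets.

Put $p_0=0$ and $p_{R+1}=T$. The windows of instance $r$ have nondecreasing endpoints and lie within $(p_{r-1},p_{r+1}]$. At most two of these intervals contain $s$. By Theorem 4.1(a), at most two factors change, each by a ratio of at most $e^{15\eta}$. The total ratio is at most $e^\varepsilon$.

Next we compare $H$ with Algorithm 1 on either dataset. Draw an independent instance $E_p$ for every $p\in[T]$, and use these in both algorithms. For each $w$ there are at most $w^2$ triples $(i,p,t)$ with $t-i+1=w$ and $s,p\in[i,t]$. Apply Theorem 4.1(b) to each with $\beta=\delta/(8w^4)$. All these bounds hold except with probability $\delta\pi^2/48<\delta/4$.

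For $z=\eta(S[i,t]-k)_+$ we have
$$\ln^2(2+\min\{w,\eta S[i,t]\})\le2\ln^2(2+\min\{w,\varepsilon k\})+2\ln^2(1+z).$$
Also $2C_1\ln^2(1+z)\le z+O(1)$, where $C_1$ is the constant in Theorem 4.1. For $C$ large enough, the bounds thus give
$$|E_p[i,t]-S[i,t]|\le A_w/2+(S[i,t]-k)_+ .$$
Then $S[i,t]\ge k$ implies $E_p[i,t]\ge k-A_w/2$, and $S[i,t]<k-A_w$ implies $E_p[i,t]<k-A_w/2$. Skipping the guards changes nothing in this event.

So $H$ is within total variation distance $\delta/4$ of Algorithm 1. The outputs of Algorithm 1 are $(\varepsilon,(1+e^\varepsilon)\delta/4)$-close, and $1+e^\varepsilon<4$. □

To exclude false positives at all sizes up to some $W$, run the algorithm with a threshold $k'$ for which $k'-A_W\ge k$.

## 4 PivotCount Algorithm

The subroutine marks some steps on each side of the pivot, shrinks the queried window to the marks, and adds noise indexed by a single integer. The marking procedure and the noise are defined in Sections 4.1 and 4.2.

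```
Algorithm 2: PivotCount E_p
  Input: number of steps T, counts S, pivot p, parameter η ≤ 1

  Let f⁻(x) = S[p−x+1, p] and f⁺(x) = S[p+1, p+x]
  Run Mark independently on f⁻ and f⁺, each only as far as needed
  Sample the noise (Z_n), −T ≤ n ≤ T
  On query (i,t) with i ≤ p ≤ t:
      x⁻ ← p − i + 1;  x⁺ ← t − p
      y± ← last mark of f± in [1, x±], or 0 if there is none
      n± ← number of marks of f± in [1, x±]
      return E_p[i,t] = S[p − y⁻ + 1, p + y⁺] + Z_{n⁺ − n⁻}
```

**Theorem 4.1.** *There is an absolute constant $C_1$ for which the following hold.*

*(a) Fix $i_1\le\dots\le i_q\le p\le t_1\le\dots\le t_q$. The vector $(E_p[i_j,t_j])_{j\le q}$ depends on the dataset only through the joins in $[i_1,t_q]$, and is $(15\eta,0)$-DP.*

*(b) For any query $(i,t)$, with $w=t-i+1$, and any $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$|E_p[i,t]-S[i,t]|\le\frac{C_1}\eta\Big(\ln\frac{2w}\beta+\ln^2\big(2+\min\{w,\eta S[i,t]\}\big)\Big).$$

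*Proof.* (a) A query reads only joins inside its window, which gives the first claim. By Observation 2.2, an added join changes only one of $f^-,f^+$, and changes it by the indicator of an interval. This alters at most two increments. By Lemma 4.2(a), the marks are $(4\eta,0)$-DP.

Now fix the marks. Along the list, $n^+$ never decreases and $n^-$ never increases. Hence the index $n^+-n^-$ is nondecreasing, and queries with the same index have the same shrunken window.

Both endpoints of the shrunken window are nondecreasing, so the queries for which it lies in the box of Observation 2.2 are consecutive. They are therefore exactly the queries whose index lies in some interval $I$. On this list, adding the join has the same effect as adding $\mathbf 1_I$ to $Z$. By Lemma 4.3(a), this costs a further $11\eta$.

(b) A user lost by shrinking is counted by $f^-(x^-)$ and not by $f^-(y^-)$, or by $f^+(x^+)$ and not by $f^+(y^+)$. Thus
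$$|E_p[i,t]-S[i,t]|\le\sum_\pm\big(f^\pm(x^\pm)-f^\pm(y^\pm)\big)+|Z_{n^+-n^-}|.$$
Let $v=\ln(6/\beta)$. Apply Lemma 4.2(b,c) to both sides of the pivot, and Lemma 4.3(b) to $Z$. Since $x^\pm\le w$ and $f^\pm(x^\pm)\le S[i,t]$, with probability at least $1-\beta$ the error is at most
$$\frac1\eta\Big(3v+2+6\ln(w+1)+12\log_2^2\big(2+2\min\{w,\,4\eta S[i,t]+8v\}\big)\Big).$$
The argument of the last logarithm is at most $8(1+v)(2+\min\{w,\eta S[i,t]\})$. The claim follows from $\ln^2(1+v)\le v$. □

### 4.1 Marks

The procedure Mark reads a sequence $f(0)=0,f(1),f(2),\dots$ in blocks. Starting from $y=0$, it draws a fresh uniform $U\in(0,1)$ and marks the first $x>y$ with $W_x\ge1/U$, where
$$W_x=1+\sum_{z=y+1}^x\frac{e^{\eta(f(z)-f(y))-1}}{(z-y)(z-y+1)}.$$
It then sets $y=x$ and repeats.

**Lemma 4.2.** *Let $y(x)$ be the last mark in $[1,x]$ (or $0$), and $n(x)$ the number of marks there.*

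*(a) Changing one increment $f(z)-f(z-1)$ by $1$ changes the probability of any pattern of marks by a factor of at most $e^{2\eta}$.*

*If $f$ is nondecreasing and $v>0$, each of the following fails with probability at most $e^{-v}$:*

*(b) $f(x)-f(y(x))\le(v+1+3\ln(x+1))/\eta$;*

*(c) $n(x)\le4\eta f(x)+8v$.*

*Proof.* A block continues past $x$ with probability $1/W_x$, and ends at $x$ with probability $(W_x-W_{x-1})/(W_{x-1}W_x)$.

(a) For a fixed pattern, only the block containing the increment is affected. Raising the increment multiplies each summand, and hence each $W_x$, by a factor in $[1,e^\eta]$. The two formulas give the claim.

(b) A given $y<x$ equals $y(x)$ with probability at most $1/W_x\le(x+1)^2e^{1-\eta(f(x)-f(y))}$. Sum over the at most $x$ values of $y$ that violate the bound.

(c) Call a completed block light if $f$ rises by at most $1/\eta$ over it. Such a block has $W\le2$ throughout, so its $U$ is at least $1/2$. At most $\eta f(x)$ of the blocks completed by $x$ are not light. If $n(x)\ge N=\lceil4\eta f(x)+8v\rceil$, then at least $3N/4$ of the first $N$ uniform draws are at least $1/2$. By Hoeffding's inequality, this has probability at most $e^{-N/8}\le e^{-v}$. □

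### 4.2 Reweighted tree noise

Partition the integers into the segments $\{2^g,\dots,2^{g+1}-1\}$, $g\ge0$, and their images under $n\mapsto1-n$. Build a complete binary tree on each segment that meets $[-T,T]$. In a segment of size $2^g$, give each node an independent Laplace variable, of scale $(g+1)^{3/2}/\eta$ at the root and $(g+1)/\eta$ elsewhere.

Let $Z_n$ be the sum along the path from the root to leaf $n$. With $2^{g(n)}$ the size of the segment of $n$, put
$$D=\max_n\big(|Z_n|-12(g(n)+1)^2/\eta\big)_+ .$$
Accept the sample with probability $e^{-\eta D}$, and otherwise draw it again. None of this depends on the data.

**Lemma 4.3.** *(a) For every interval $I\subseteq[-T,T]$, the vectors $Z$ and $Z+\mathbf 1_I$ are $(11\eta,0)$-close.*

*(b) With probability at least $1-2e^{-v}$, all $n$ satisfy $|Z_n|\le(12\log_2^2(2|n|+2)+v)/\eta$.*

*Proof.* The accepted node variables have the product Laplace density multiplied by $e^{-\eta D}$ and normalized.

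(a) The interval $I$ consists of whole segments and at most two partial ones. A partial segment is a disjoint union of at most $2g$ non-root nodes. Add 1 at these nodes and at the roots of the whole segments. The Laplace log-density changes by at most $4\eta+2\eta\sum_{j\ge1}j^{-3/2}<10\eta$, and $\eta D$ changes by at most $\eta$.

(b) Consider the sample before reweighting. Some root exceeds $4(g+1)^2/\eta$ in absolute value with probability at most $2\sum_{j\ge1}e^{-4\sqrt j}\le1/4$.

A Laplace variable $\xi$ of scale $\lambda$ has $\mathbb Ee^{|\xi|/(2\lambda)}=2$. So the non-root part of a given $Z_n$ exceeds $8(g+1)^2/\eta$ in absolute value with probability at most $2^ge^{-4(g+1)}$. The sum of this over all $n$ is at most $2e^{-4}/(1-4e^{-4})<1/4$.

Hence $D=0$ with probability at least $1/2$, and the normalizing constant is at least $1/2$. After reweighting, $\Pr[D>v/\eta]\le2e^{-v}$. Finally, $2^{g(n)}\le|n|+1$. □

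## 5 Several Thresholds and Higher Dimensions

Fix $d\ge2$. Suppose each dataset defines a function $F:[T]^d\to\mathbb R$ that is nondecreasing in every coordinate, and that neighbors differ by plus or minus the indicator of a box. The last coordinate is time. Two examples are:

- the server, with $d=2$ and $F(x,t)=S[T+1-x,t]$;
- the dominance count $F(x)=\#\{\text{data points }q\le x\}$, where neighbors differ in one point.

Given $k_1\le\dots\le k_m$, we must report at step $x_d$ whether $F(x)\ge k_a$, for every $x$ and $a$. Error is defined as in Section 2.2.

**Definition 5.1.** *A random array $Y$ on a grid is $(\varepsilon,\delta,R)$-box noise if $\|Y\|_\infty\le R$ always, and $Y$ and $Y+\mathbf 1_Q$ are $(\varepsilon,\delta)$-close for every box $Q$.*

Such noise suffices for private range counting on that grid. Below, $x_{-j}$ denotes $x$ without coordinate $j$, and "maximal" refers to the coordinatewise order.

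```
Algorithm 3: BoundarySearch
  Input: function F, thresholds k_1,...,k_m, box noise on [T]^{d−1} × [m]

  Sample independent copies Y_1,...,Y_d of the noise
  Let Z(x,a) = Σ_j Y_j(x_{−j}, a)
  L_a ← [T]^{d−1} for every a
  for t = 1 to T do
      for a = 1 to m do
          while L_a has a maximal element not yet tested with this t and a do
              x' ← the lexicographically first such element;  x ← (x', t)
              if F(x) + Z(x,a) ≥ k_a then remove x' from L_a    // test (x,a)
      L_a ← L_a ∩ L_{a+1} ∩ ... ∩ L_m for every a
      For all x' and a, output true for ((x',t), a) iff x' ∉ L_a
```

**Theorem 5.2.** *Let $\kappa=d2^d$. With $(\varepsilon,\delta,R)$-box noise, Algorithm 3 has error $dR$ and is $\big(\kappa\varepsilon,\ (m+1)^{2^d}\kappa e^{\kappa\varepsilon}\delta\big)$-DP.*

*Proof.* **Accuracy.** A $true$ answer for $((x',t),a)$ comes from a passed test $((x',t'),b)$ with $t'\le t$ and $b\ge a$. So $F(x',t)\ge k_a-dR$. For a $false$ answer, $x'$ lies below a maximal element $y'$ that failed its test for $a$ at step $t$. So $F(x',t)\le F(y',t)<k_a+dR$.

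**Privacy.** Write $x\prec y$ if $x_j<y_j$ for all $j$. Every run satisfies
$$(x,a)\text{ and }(y,b)\text{ are tested, and }x\prec y\quad\Longrightarrow\quad a<b.\tag{1}$$
Indeed, write $x=(x',x_d)$ and $y=(y',y_d)$. When $(x,a)$ is tested, $x'$ is maximal in $L_a$, so $y'\notin L_a$. After step $x_d$, the point $y'$ is in no $L_b$ with $b\le a$. It cannot be tested for such a $b$ at the later step $y_d$.

Fix a transcript, meaning the list of tests and their results. For a point $q\in[T+1]^d$, let $a_q$ be the least $b$ such that some tested $(y,b)$ has $y\ge q$. If there is none, let $a_q=m+1$. A tested $(x,a)$ with $a<a_q$ does not have $x\ge q$. By (1), a tested $(x,a)$ with $a\ge a_q$ does not have $x\prec q$.

Put $u_j=\mathbf 1\{x_j\ge q_j\}$. Telescoping gives
$$\prod_ju_j-\prod_j(u_j-1)=\sum_{j=1}^d\ \prod_{l<j}(u_l-1)\prod_{l>j}u_l .$$
The second product on the left vanishes unless $x\prec q$. Hence, at every tested pair,
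$$\mathbf 1\{x\ge q\}=\sum_{j=1}^d\mathbf 1\{a\ge a_q\}\prod_{l<j}(u_l-1)\prod_{l>j}u_l .\tag{2}$$
Term $j$ is, up to sign, the indicator of a (possibly empty) box in the variables $(x_{-j},a)$.

For neighbors $F,F'$, the difference $F'-F$ is a signed sum of the functions $\mathbf 1\{x\ge q\}$ over $2^d$ fixed corners $q$. Call the tuple $(a_q)$ over these corners the *type* of the transcript. By (2), at all tested pairs,
$$F'(x)-F(x)=\sum_jh_j(x_{-j},a),$$
where each $h_j$ depends only on the type and is a signed sum of at most $2^d$ box indicators.

A transcript of this type therefore arises from $F'$ with noise $(Y_j)$ exactly when it arises from $F$ with noise $(Y_j+h_j)$. Apply group privacy to the at most $\kappa$ shifts. Every set $\mathcal O$ of transcripts of one type satisfies
$$\Pr_{F'}[\mathcal O]\le e^{\kappa\varepsilon}\Pr_F[\mathcal O]+\kappa e^{\kappa\varepsilon}\delta .$$
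Sum over the at most $(m+1)^{2^d}$ types. The output is a function of the transcript. □

**Corollary 5.3.** *For fixed $d$, there is an $(\varepsilon,\delta)$-DP algorithm for this problem with error*
$$O\Big(\varepsilon^{-1}\log^{d-1}T\,\log(2m)\sqrt{\log(m/\delta)\log(Tm/\delta)}\Big).$$

*Proof.* Each grid point lies in $N=O(\log^{d-1}T\log(2m))$ dyadic boxes, and each box is a disjoint union of $O(N)$ of them. Give every dyadic box an independent centered Gaussian of standard deviation $\sigma=\Theta(\sqrt{N\log(1/\delta_0)}/\varepsilon_0)$. Let $Y$ at a point be the sum over the dyadic boxes containing it. By the Gaussian mechanism [16, Theorem A.1], $Y$ and $Y+\mathbf 1_Q$ are $(\varepsilon_0,\delta_0/2)$-close.

Except with probability $\delta_0/8$, we have $\|Y\|_\infty\le R=O(\sigma\sqrt{N\log(Tm/\delta_0)})$. Replacing $Y$ by $0$ when this fails gives $(\varepsilon_0,\delta_0,R)$-box noise. Apply Theorem 5.2 with $\varepsilon_0=\varepsilon/\kappa$ and $\delta_0=\delta/(e\kappa(m+1)^{2^d})$. □

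## 6 Bounds on the accuracy of any algorithm

### 6.1 One window size

We use two published lower bounds for streams of $n$ bits, where neighbors differ in one bit.

- **Monitoring** [11, Theorem 13]. Let $K\le\frac12\log n-5$. No online $(1/2,1/(100K))$-DP algorithm can, with probability $0.99$, avoid halting while the running sum is below $K/2$ and halt by the time it reaches $K$.
- **Counting** [12, Theorem 1]. A $(1/2,1/n)$-DP algorithm for all prefix sums has expected maximum error $\Omega(\log^2n)$ on some input. (See also [13] for pure DP and for constant $\delta$.)

**Theorem 6.1.** *Let $\varepsilon\le1/2$, $\delta\le10^{-3}k^{-2}$ and $T\ge2w$. If an $(\varepsilon,\delta)$-DP server has error $A$ at the single size $w$, then $A=\Omega(\min\{k,A_w\})$, with an absolute constant.*

*Proof.* Assume $A\le k/100$. We obtain the terms of $A_w$ in turn.

**The term $\ln(1/\delta)$.** With $\lceil k-A\rceil-1$ users at step 1, the first answer is surely $false$. With $\lfloor k+A\rfloor+1$ it is surely $true$. These datasets are at distance $r\le\min\{2A+2,2k\}$, so $1\le re^{r\varepsilon}\delta$. Since $2k\le\delta^{-1/2}$, we get $r\ge\ln(1/\delta)/(2\varepsilon)\ge6$. Hence
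$$A\ge r/3\ge\ln(1/\delta)/(6\varepsilon)\ge1/\varepsilon .$$

**Rescaling.** Replace every user by $h=\lfloor1/(2\varepsilon)\rfloor$ copies. This gives a server with threshold $k'=\lfloor k/h\rfloor$ and error $A'=\lceil A/h\rceil+1$. From $2h\le A\le k/100$ we have
$$A'\le2A/h\le8\varepsilon A,\qquad k'\ge k/(2h)\ge\varepsilon k,\qquad A'\le k'/25.$$
The new server is $(1/2,2h\delta)$-DP, and $2h\delta\le1/(500k')$. It remains to show $A'=\Omega(\log w)$ and $A'=\Omega(\log^2\min\{w,k'\})$. Since $A'\ge1$, in each case we may assume the argument of the logarithm is large.

**The term $\log w$.** Given $w$ bits, put $k'-3A'-1$ users at step 1, and one more user at each step whose bit is 1. Halting at the first $true$ solves the monitoring problem with $K=4A'+2\le k'$. So $4A'+2>\frac12\log w-5$.

**The squared term.** Let $n=\lfloor\sqrt{\min\{w,k'\}}/3\rfloor$ and $M=3n+3$, so that $nM<\min\{w,k'\}$. If $A'>n$ we are done. Otherwise, given bits $b_1,\dots,b_n$, create the following users, each with one join:

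- $M$ users at step $(j-1)M+1$, for each $j\in[n]$;
- $k'-2n-2-(n-1)M\ge0$ users at step $w$;
- one user at each of the steps $w+1,\dots,w+nM$;
- one more user at step $w+(j-1)M+1$ whenever $b_j=1$.

For $x\in[M]$, the window ending at step $w+(j-1)M+x$ contains
$$k'-2n-2+x+(b_1+\dots+b_j)$$
users. The answer is $false$ at $x=1$ and $true$ at $x=M$. If $x_j$ gives the first $true$, then $2n+2-x_j$ is within $A'+1$ of $b_1+\dots+b_j$. The counting bound gives $A'+1=\Omega(\log^2n)$. □

### 6.2 Several thresholds

The next theorem is a converse to Theorem 5.2 for the server. Its passage from an algorithm to data-independent noise follows [14].

**Theorem 6.2.** *Suppose an $(\varepsilon,\delta)$-DP server has integer error $A$ at all sizes, for each of the thresholds $k_1<\dots<k_m$. Put $k_0=0$ and $B=2\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$. If $k_a-k_{a-1}\ge nmB+2A+3$ for all $a$, and $T\ge n+k_m+A+2$, then there is $(12\varepsilon,12e^{12\varepsilon}\delta,2A+1)$-box noise on $[n]\times[m]$.*

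*Proof.* For an integer array $X$ on $[n]\times[m]$, let $|X|$ be its sum, and let
$$G_X(x,a)=\sum_{x'\ge x,\ a'\ge a}X(x',a').$$
Suppose first that the entries lie in $[0,B]$. For each cell $(x,a)$, create $X(x,a)$ users who join at steps $n+1-x$ and $n+k_a+A+2$. Also create one new user at every step after $n$.

For $x\in[n+1]$ and $k_a-nmB-A-1\le\ell\le k_a+A+1$,
$$S[n+2-x,\ n+\ell]=\ell+|X|-G_X(x,a).$$
This holds because the window misses both joins of a user from cell $(x',a')$ exactly when $x'\ge x$ and $a'\ge a$.

The answer for $k_a$ is $false$ at the lower end of this range of $\ell$ and $true$ at the upper end. Let $\ell(x,a)$ give the first $true$ in the range. Then $\ell(x,a)+|X|-G_X(x,a)-k_a\in[-A,A+1]$. Since $G_X(n+1,a)=0$, the estimate $\hat G_X(x,a)=\ell(x,a)-\ell(n+1,a)$ is within $2A+1$ of $G_X(x,a)$. Define $\hat G_X$ for other integer arrays by first clamping their entries to $[0,B]$.

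Now draw the entries of $X$ independently from $\{0,\dots,B\}$, with probabilities proportional to $e^{-\varepsilon|j-B/2|}$. For a unit array $e_q$, the arrays $X$ and $X-e_q$ are $(\varepsilon,\delta)$-close. Let $Y=\hat G_X-G_X$, so that
$$Y+G_{e_q}=\hat G_X-G_{X-e_q}.$$
Removing at most two joins turns this into $\hat G_{X-e_q}-G_{X-e_q}$, which is $(\varepsilon,\delta)$-close to $Y$. So a chain of three close pairs links $Y+G_{e_q}$ to $Y$. Every box indicator is a signed sum of at most four arrays $G_{e_q}$, and group privacy finishes the proof. □

For completeness we include the standard trace norm bound (compare [15]).

**Lemma 6.3.** *For fixed $d$, $\varepsilon$ and $\delta<1$, any $(\varepsilon,\delta,R)$-box noise on $[n_1]\times\dots\times[n_d]$ has $R=\Omega(\prod_j\log(n_j+1))$.*

*Proof.* Let $N=\prod_jn_j$, and let $\Sigma$ be the covariance matrix of the noise $Y$. Let $P$ be the Kronecker product of the $n_j\times n_j$ triangular all-ones matrices. Each column $q$ of $P$ is a box indicator, so $Y$ and $Y+q$ have total variation distance at most $1-(1-\delta)e^{-\varepsilon}$.

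Chebyshev's inequality then gives $\langle v,q\rangle^2\le Kv^\top\Sigma v$ for all $v$, with $K=8e^\varepsilon/(1-\delta)$. As $P$ is invertible, so is $\Sigma$, and $q^\top\Sigma^{-1}q\le K$. The trace norm of $P$ therefore satisfies
$$\|P\|_*\le\|\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}P\|_F\le NR\sqrt K.$$
The $n\times n$ triangular matrix has singular values $1/(2\sin\frac{(2j-1)\pi}{4n+2})\ge n/(\pi j)$, for $j\in[n]$. Hence $\|P\|_*\ge N\pi^{-d}\prod_j\ln(n_j+1)$. □

**Corollary 6.4.** *Fix $\varepsilon,\delta$ with $12e^{12\varepsilon}\delta<1$. Under $(\varepsilon,\delta)$-DP:*

*(a) Answering all window sizes for the thresholds $k_a=a\lfloor\sqrt T\rfloor$, $a\le m\le T^{1/5}$, needs error $\Omega(\log T\log(2m))$.*

*(b) Releasing all counts $S[i,t]$ needs worst-case error $\Omega(\log^2T)$. Comparing all of them with one threshold is possible with error $O(\log^{3/2}T)$.*

*(c) For dominance counts on $[T]^d$, the corresponding bounds are $\Omega(\log^dT)$ and $O(\log^{d-1/2}T)$.*

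*Proof.* The upper bounds are Corollary 5.3 with $m=1$.

For (a), take $n=\lfloor T^{1/4}\rfloor$. For large $T$, either the error exceeds $n$, or Theorem 6.2 and Lemma 6.3 apply.

The lower bounds in (b) and (c) are essentially known [2, 15]. For (b), let $n=\lfloor T/2\rfloor$, and let the users of cell $(x,a)\in[n]^2$ join at steps $n+1-x$ and $n+a$. Then $G_X(x,a)=S[1,n]-S[n+2-x,n+a-1]$, so estimates of the counts give estimates of $G_X$. In (c), the counts are the $d$-dimensional $G_X$ with the axes reversed. In both cases the last paragraph of the proof of Theorem 6.2 gives noise that is close to its shift by each $G_{e_q}$. These are the only shifts used in the proof of Lemma 6.3. □

**Caveats.** The constant $C$ is not optimized, and we claim no numerical improvement at the parameters $w=168$, $k=50$ of [1]. As in [1], privacy protects one join, not a user's whole history. For several thresholds we give reductions in both directions, but the explicit bounds of Corollaries 5.3 and 6.4(a) do not match.

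## References

[1] A. Epasto, K. Graney, J. Mao, A. Munoz Medina, M. Pál, and M. Sotakova. Differentially private algorithms for k-anonymity server. January 2023.

[2] B. Ghazi, R. Kumar, P. Manurangsi, and J. Nelson. Private counting of distinct and k-occurring items in time windows. In *ITCS*, 2023. arXiv:2211.11718.

[3] J. Bolot, N. Fawaz, S. Muthukrishnan, A. Nikolov, and N. Taft. Private decayed sum estimation under continual observation. arXiv:1108.6123, 2011.

[4] A. Epasto, J. Mao, A. Munoz Medina, V. Mirrokni, S. Vassilvitskii, and P. Zhong. Differentially private continual releases of streaming frequency moment estimations. In *ITCS*, 2023.

[5] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[6] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

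[7] C. Dwork, M. Naor, O. Reingold, and G. Rothblum. Pure differential privacy for rectangle queries via private partitions. In *ASIACRYPT*, 2015.

[8] D. Durfee. Unbounded differentially private quantile and maximum estimation. In *NeurIPS*, 2023.

[9] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[10] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

[11] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. In *COLT*, 2024. arXiv:2403.00028.

[12] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[13] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

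[14] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, 2012.

[15] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, 2020.

[16] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.
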